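\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{The reach of estimable Bregman divergences:\\ online learnability and a fourth-power law}
\author{Claude}
\date{Autonomous unpublished manuscript}

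\begin{document}
\maketitle

\begin{abstract}
The squared maximum mean discrepancy (MMD) is a Bregman divergence that can be estimated from samples at a distribution-free rate. Kernelised functional Bregman divergences were recently proposed as a larger family of estimable Bregman divergences. We determine what can be gained by leaving the MMD, allowing arbitrary Bregman divergences between probability measures. Such a divergence is estimable if and only if its score is uniformly continuous in total variation. An integral probability metric is uniformly equivalent to an estimable Bregman divergence if and only if its discriminator class is online learnable. For the max-sliced Wasserstein distance $W$ on a Euclidean ball, we construct a Bregman divergence that has the sampling rates of the squared MMD and dominates $W^4$ up to logarithms, with constants independent of the dimension. We prove that the exponent $4$ is optimal. At any prescribed resolution a kernelised divergence attains this exponent, whereas every MMD can be as small as $\exp(-c/W)$.
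\end{abstract}

\section{Introduction}
A convex function $\Phi$ of a probability measure, with subgradient $s_q$ at $q$, generates the Bregman divergence
\[
d_\Phi(p,q)=\Phi(p)-\Phi(q)-\int s_q\,d(p-q).
\]
These are the divergences of proper scoring rules \cite{GR,Ovcharov}. They are affine in $p$ up to a term that does not involve $q$. Models can therefore be compared without bias using a single observation from $p$, which is all that is available in forecasting and conditional generative modelling. Wasserstein distances lack this property \cite{Bellemare}.

When the model is also accessed through samples, one needs a divergence that can be estimated. The standard choice is the squared maximum mean discrepancy (MMD) \cite{Gretton}, but in high dimension an MMD can be almost blind to differences that one neuron detects \cite{DM}. Tsuchida and Nielsen \cite{TN} introduced kernelised functional Bregman divergences (k-FBDs) as estimable alternatives. Their statistical guarantees concern radial generators, whose divergences lie between two multiples of a squared MMD and so share its blind spots. This leaves three questions. Which Bregman divergences can be estimated? Can they detect more than an MMD? If so, how much more?

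\subsection{Contributions}
We answer these questions for arbitrary generators. Table~\ref{tab:summary} gives an overview.
\begin{itemize}
\item A Bregman divergence can be estimated from two samples, uniformly over all distributions, exactly when its score is uniformly continuous in total variation. The plug-in estimator then works (Theorem~\ref{thm:est}).
\item An integral probability metric is uniformly equivalent to an estimable Bregman divergence exactly when its discriminator class is online learnable (Theorem~\ref{thm:char}). This includes metrics that no MMD controls, and excludes the Kolmogorov distance (Theorem~\ref{thm:sets}).
\item We construct a generator with the sampling rates of the squared MMD whose divergence dominates, up to logarithms, the fourth power of the max-sliced Wasserstein distance. At each resolution it can be taken to be a k-FBD (Theorem~\ref{thm:W}). Thus k-FBDs can be exponentially more sensitive than all MMDs.
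\item No Bregman divergence with the sampling rate of the squared MMD improves on the exponent $4$ (Theorem~\ref{thm:opt}). The same exponent is attained for every class of sets of finite Littlestone dimension, and no smaller exponent works for all such classes (Theorem~\ref{thm:sets}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
Metric & Squared MMD & Best Bregman divergence\\ \hline
Max-sliced Wasserstein, high dimension & at most $e^{-c/\varepsilon}$ & $\varepsilon^4$, up to logarithms\\
Sets of finite Littlestone dimension & can be $0$ for all kernels & at least $\varepsilon^4$, up to logarithms\\
Sets of infinite Littlestone dimension & $0$ & $0$
\end{tabular}
\caption{The value that a divergence can guarantee on all pairs of distributions at distance at least $\varepsilon$, for small $\varepsilon$. Divergences are normalised by \eqref{eq:rate}. In the second row, constants depend on the class.}
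\label{tab:summary}
\end{table}

\section{Background}
Let $\cX$ be a measurable space. We write $\cP$ for its probability measures, with the $\sigma$-field generated by the evaluation maps, and $\cM$ for its finite signed measures, with total variation norm $\|\cdot\|_1$. Set $\TV(p,q)=\frac12\|p-q\|_1$. The space $\cB$ of bounded measurable functions, with the supremum norm, embeds isometrically in $\cM^*$ through $\ip gb=\int g\,db$. The empirical measure of $n$ independent draws from $p$ is $\hat p_n$. The letters $c,C$ denote positive absolute constants.

\subsection{Generator and divergence}
\begin{definition}
A \emph{generator} is a convex function $\Phi:\cP\to\R$ together with \emph{scores} $s_q\in\cB$, jointly measurable in $(q,x)$, such that $\ip{s_q}{p}\le\Phi(p)$ for all $p,q\in\cP$, with equality when $p=q$. Its \emph{Bregman divergence} is
\[
d_\Phi(p,q)=\Phi(p)-\ip{s_q}{p}=\ip{s_p-s_q}{p}.
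\]
Its \emph{modulus} is $\omega(t)=\sup\{\|s_p-s_q\|_\infty:\TV(p,q)\le t\}$. It is \emph{$L$-smooth} if $\omega(t)\le Lt$ for all $t$.
\end{definition}
For any convex function $U$, we write $J_U(a,b)=\frac12U(a)+\frac12U(b)-U(\frac{a+b}2)$ for its Jensen gap. With $r=(p+q)/2$, the subgradient inequality at $q$ gives
\begin{equation}\label{eq:jensen}
d_\Phi(p,r)+d_\Phi(q,r)=2J_\Phi(p,q)\le d_\Phi(p,q).
\end{equation}

\subsection{MMD and k-FBD}
All kernels $k$ below are measurable and positive semidefinite, have a separable reproducing kernel Hilbert space (RKHS) $\cH$, and, unless stated otherwise, satisfy $k(x,x)\le1$. The kernel mean embedding is $\mu(p)=\int k(x,\cdot)\,p(dx)$. A \emph{k-FBD} \cite{TN} is the divergence generated by $\Phi=F\circ\mu$, where $F:\cH\to\R$ is strictly convex and Fr\'echet differentiable.

The choice $F=\|\cdot\|_\cH^2$ gives $\MMD_k^2(p,q)=\|\mu(p)-\mu(q)\|_\cH^2$. Its score is $s_q(x)=k(x,x)-\|\mu(q)-k(x,\cdot)\|_\cH^2$, so it is $8$-smooth. It also satisfies
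\begin{equation}\label{eq:rate}
\E\, d_\Phi(\hat p_n,p)\le 1/n\qquad\text{for all }p\in\cP\text{ and }n\ge1,
\end{equation}
which is the basis of universal estimation in \cite{CA,TN}. We say that a divergence satisfying \eqref{eq:rate} has the \emph{MMD rate}. Since generators can be rescaled, some such normalisation is needed before their sensitivities can be compared.

\subsection{Integral probability metrics and online learning}
Let $\cG$ be a nonempty class of measurable functions $\cX\to[-1,1]$, assumed countable to avoid measurability issues. Put $\|b\|_\cG=\sup_{g\in\cG}|\ip gb|$. The integral probability metric of $\cG$ is $\gamma_\cG(p,q)=\|p-q\|_\cG$. A divergence $d$ \emph{controls} $\gamma_\cG$ if
\[
\inf\{d(p,q):\gamma_\cG(p,q)\ge\varepsilon\}>0\qquad\text{for every }\varepsilon>0.
\]
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence is \emph{predictable} if its $t$th term is a function of $\sigma_1,\dots,\sigma_{t-1}$. The sequential Rademacher complexities of $\cG$ and of its dual class are
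\[
\Rad_T=\sup_{(x_t)}\frac1T\E\Big\|\sum_{t=1}^T\sigma_t\delta_{x_t}\Big\|_\cG,
\qquad
\Rad^*_T=\sup_{(g_t)}\frac1T\E\Big\|\sum_{t=1}^T\sigma_tg_t\Big\|_\infty,
\]
with suprema over predictable sequences in $\cX$ and in $\cG$. We call $\cG$ \emph{online learnable} if $\Rad_T\to0$. This is equivalent to finiteness of the sequential fat-shattering dimension at every scale \cite{RST}. For indicators of a class of sets with Littlestone dimension at most $m\ge1$, one has $\Rad_T\le C\sqrt{m/T}$ \cite{Alon}. If the Littlestone dimension is infinite, a shattered tree gives $\Rad_T\ge1/2$ for all $T$.

On the unit ball of $\R^D$, the \emph{max-sliced Wasserstein distance} is
\[
W(p,q)=\sup\Big\{\int f(w\cdot x)\,(p-q)(dx):\ |w|\le1,\ f:\R\to\R\text{ is $1$-Lipschitz}\Big\}.
\]
It is the largest discrepancy seen by a single neuron with a $1$-Lipschitz activation.

\section{Properties of estimable Bregman divergences}
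The longer proofs are in Appendix~\ref{app:proofs}.

\subsection{Characterisation of estimable divergences}
Call $d_\Phi$ \emph{estimable} if there are statistics $\hat d_n$, computed from independent samples of size $n$ from $p$ and from $q$, such that $\sup_{p,q}\mathbb P(|\hat d_n-d_\Phi(p,q)|>\varepsilon)\to0$ for every $\varepsilon>0$.

\begin{theorem}\label{thm:est}
The divergence $d_\Phi$ is estimable if and only if $\omega(t)\to0$ as $t\to0$. In that case $d_\Phi\le\omega(1)<\infty$, and with $e_n=\inf_{0<t\le1}\{\omega(1/n)/t+\omega(t)\}$,
\begin{gather*}
\E\,d_\Phi(\hat p_n,p)\le\omega(1/n),\qquad \E\|s_{\hat p_n}-s_p\|_\infty\le e_n,\\
\E|d_\Phi(\hat p_n,\hat q_n)-d_\Phi(p,q)|\le\omega(1/n)+\omega(1)/\sqrt n+e_n.
\end{gather*}
For an $L$-smooth generator these three bounds are at most $L/n$, $2L/\sqrt n$ and $4L/\sqrt n$. In particular, a $1$-smooth generator has the MMD rate.
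\end{theorem}
The second expectation is an outer expectation if the norm is not measurable.
\begin{proof}
Suppose that $d_\Phi$ is estimable. Choose $n$ so that the error exceeds $\varepsilon$ with probability at most $1/4$. If $\TV(q,q')<1/(2n)$, the laws of the data under $(\delta_x,q)$ and $(\delta_x,q')$ are at total variation distance less than $1/2$. Some value of $\hat d_n$ is then within $\varepsilon$ of both $d_\Phi(\delta_x,q)$ and $d_\Phi(\delta_x,q')$. Their difference is $s_{q'}(x)-s_q(x)$, so $\|s_q-s_{q'}\|_\infty\le2\varepsilon$.

Conversely, suppose that $\omega(t)\to0$. Subdividing segments gives $\omega(1)\le m\,\omega(1/m)<\infty$ for large $m$, and clearly $d_\Phi\le\omega(1)$. Let $\hat p_n'$ be obtained from $\hat p_n$ by replacing the first observation $X_1$ with an independent copy. As in \cite{BE}, exchangeability gives
\begin{equation}\label{eq:stab}
\E[d_\Phi(\hat p_n,p)+d_\Phi(p,\hat p_n)]=\E\ip{s_{\hat p_n}}{\hat p_n-p}=\E[s_{\hat p_n}(X_1)-s_{\hat p_n'}(X_1)]\le\omega(1/n).
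\end{equation}
Next, for $r=(1-t)p+t\delta_x$,
\[
(1-t)\ip{s_q}p+ts_q(x)\le\Phi(r)=(1-t)\ip{s_r}p+ts_r(x)\le(1-t)\Phi(p)+ts_p(x)+t\omega(t).
\]
Hence $s_q-s_p\le d_\Phi(p,q)/t+\omega(t)$, and by symmetry
\[
\|s_p-s_q\|_\infty\le[d_\Phi(p,q)+d_\Phi(q,p)]/t+\omega(t).
\]
With \eqref{eq:stab}, this proves the second bound. The third follows from the identity
\[
d_\Phi(\hat p_n,\hat q_n)-d_\Phi(p,q)=d_\Phi(\hat p_n,p)+\ip{s_p-s_q}{\hat p_n-p}+\ip{s_q-s_{\hat q_n}}{\hat p_n}.
\]
Finally $e_n\to0$, so $d_\Phi$ is estimable. In the $L$-smooth case, take $t=n^{-1/2}$.
\end{proof}

\subsection{Infimal convolution of generators}
A useful generator must be smooth in total variation and uniformly convex in a much weaker metric. Adding a smooth function to a uniformly convex one does not achieve this. We use an infimal convolution, in which $\Psi$ supplies the convexity and a regulariser $R$ on discriminators supplies the smoothness.

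\begin{proposition}\label{prop:conv}
Let $\gamma$ be a pseudometric on $\cP$, let $0<\varepsilon\le1$, and put $\lambda=24/\varepsilon$. Let $\theta\mapsto g_\theta$ be an affine map from a convex set $\Theta$ into a separable subset of the unit ball of $\cB$, such that
\[
\sup_\theta\ip{g_\theta}{p-q}\ge\gamma(p,q)-\varepsilon/8,\qquad \sup_\theta|\ip{g_\theta}{p-q}|\le\gamma(p,q)\qquad(p,q\in\cP).
\]
Let $\Psi:\cP\to[0,1]$ and $R:\Theta\to[0,1]$ be convex, with $\inf\{J_R(\theta,\theta'):\|g_\theta-g_{\theta'}\|_\infty\ge u\}>0$ for all $u>0$. Then
\begin{equation}\label{eq:conv}
\Phi(p)=\inf_{r\in\cP}\ \sup_{\theta\in\Theta}\ \big\{\Psi(r)+\lambda\ip{g_\theta}{p-r}-R(\theta)\big\}
\end{equation}
is a generator with the following properties.
\begin{enumerate}
\item[(a)] $\omega(t)\to0$. If $J_R(\theta,\theta')\ge\|g_\theta-g_{\theta'}\|_\infty^2/a$ for all $\theta,\theta'$, then $\Phi$ is $a\lambda^2$-smooth.
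\item[(b)] If $\gamma(p,q)\ge\varepsilon$, then $d_\Phi(p,q)\ge2\inf\{J_\Psi(r,r'):\gamma(r,r')\ge\varepsilon/2\}$.
\item[(c)] $d_\Phi\le2\lambda\gamma$, and $\|s_q\|_\infty\le3\lambda$ for all $q$.
\end{enumerate}
\end{proposition}

\subsection{Characterisation of controllable metrics}
\begin{theorem}\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item[(i)] Some Bregman divergence with $\sup_p\E\,d_\Phi(\hat p_1,p)<\infty$ controls $\gamma_\cG$.
\item[(ii)] Some estimable Bregman divergence controls $\gamma_\cG$ and satisfies $d_\Phi\le\gamma_\cG$.
\item[(iii)] The class $\cG$ is online learnable.
\end{enumerate}
Moreover, suppose that $\Rad_T\le A/\sqrt T$ and $\Rad_T^*\le B/\sqrt T$ for all $T$, where $A,B\ge1$. Then there is a $1$-smooth generator with
\begin{equation}\label{eq:fourth}
\frac{c\,\gamma_\cG^4}{A^2B^2\log^2(4/\gamma_\cG)}\le d_\Phi\le\gamma_\cG .
\end{equation}
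\end{theorem}
Lower bounds such as \eqref{eq:fourth} are read as $0$ when the metric vanishes. The finiteness condition in (i) holds for every bounded divergence and for every divergence with the MMD rate. Although all our samples are independent, the answer is a sequential notion of complexity. The reason is that a Bregman divergence is additive in expectation along every martingale of distributions.

\subsection{A sandwich for the max-sliced Wasserstein distance}
In this subsection and in Theorem~\ref{thm:opt}, $\cX$ is the unit ball of $\R^D$. No constant depends on $D$.
\begin{theorem}\label{thm:W}
\leavevmode
\begin{enumerate}
\item[(a)] There is a $1$-smooth generator such that, for all $p,q\in\cP$,
\[
\frac{c\,W(p,q)^4}{\log^6(4/W(p,q))}\le d_\Phi(p,q)\le W(p,q).
\]
\item[(b)] For each $0<\varepsilon\le1$ there is a $1$-smooth k-FBD, with a continuous kernel and injective mean embedding, such that $d_\Phi(p,q)\ge c\,\varepsilon^4/\log^4(4/\varepsilon)$ whenever $W(p,q)\ge\varepsilon$.
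\end{enumerate}
\end{theorem}
The generator at resolution $\varepsilon$ is \eqref{eq:conv} with
\begin{equation}\label{eq:Psi}
\Psi(r)=\frac2\ell\sum_{j=1}^\ell\tau_j^2\,\KL\big(r*N(0,\tau_j^2I)\,\big\|\,N(0,\tau_j^2I)\big),\qquad\tau_j=2^{-j},
\end{equation}
where $\ell$ is of order $\log(4/\varepsilon)$. Up to affine terms, this is a weighted sum over bandwidths of the kernelised negative entropies suggested in \cite{TN}. On their own, such entropies need a number of samples exponential in the dimension \cite{Goldfeld}. The infimal convolution removes this cost. The regulariser $R$ is a matching sum of relative entropies of distributions over neurons.

\subsection{Optimality of the exponent}
The next lemma is the source of the exponent $4$. Near the uniform distribution on $N$ points, a generator behaves on average like one quadratic form, for displacements of total variation up to order $N^{-1/2}$. The MMD rate bounds the trace of that form.

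\begin{lemma}\label{lem:lower}
Let $d_\Phi$ have the MMD rate. Fix $N\ge2$ points of $\cX$ with measurable singletons, and identify measures on them with vectors in $\R^N$. Let $\Pi$ be the orthogonal projection onto $Z=\{v:\sum_iv_i=0\}$. Let $V\subset Z$ be a finite set of Euclidean unit vectors with $|V|^{-1}\sum_{v\in V}vv^\top=\Pi/(N-1)$. Then there are $v\in V$ and distributions $p,q$ on these points with
\[
p-q=\frac{v}{64N},\qquad d_\Phi(p,q)\le\frac1{N^2}.
\]
\end{lemma}

\begin{theorem}\label{thm:opt}
Let $\varepsilon>0$ be smaller than a suitable absolute constant.
\begin{enumerate}
\item[(a)] If $D\ge2\log_2(1/\varepsilon)$ and $d_\Phi$ has the MMD rate, there are $p,q$ with $W(p,q)\ge\varepsilon$ and $d_\Phi(p,q)\le C\varepsilon^4\log^4(1/\varepsilon)$.
\item[(b)] If $D\ge1/\varepsilon$, then for every kernel there are $p,q$ with $W(p,q)\ge\varepsilon$ and $\MMD_k^2(p,q)\le e^{-c/\varepsilon}$.
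\end{enumerate}
\end{theorem}
Part (b) is the familiar parity obstruction for kernel methods (see, for example, \cite{DanielyMalach}). We include it for comparison.
\begin{proof}
For $m\le D$, use the $N=2^m$ points $z/\sqrt m$ with $z\in\{0,1\}^m$. Let $\chi_w(z)=(-1)^{w\cdot z}$ for nonzero $w\in\{0,1\}^m$. The vectors $\chi_w/\sqrt N$ form an orthonormal basis of $Z$. Testing with the direction $w/\sqrt m$ and the function $f(t)=\cos(\pi mt)/(\pi m)$ gives $W(p,q)\ge\ip{\chi_w}{p-q}/(\pi m)$.

(a) Lemma~\ref{lem:lower} yields $p,q$ with $W(p,q)\ge\varepsilon_m:=2^{-m/2}/(64\pi m)$ and $d_\Phi(p,q)\le4^{-m}=(64\pi m\varepsilon_m)^4$. Take the largest $m$ with $\varepsilon_m\ge\varepsilon$. Then $m\le2\log_2(1/\varepsilon)$ and $\varepsilon_m\le3\varepsilon$.

(b) Take $m=\lfloor2/(\pi\varepsilon)\rfloor$ and $p,q=(1\pm\chi_w)/N$, so that $W(p,q)\ge\varepsilon$. If $K$ is the Gram matrix, then $\MMD_k^2(p,q)=4\chi_w^\top K\chi_w/N^2$. Since $\tr K\le N$, its average over $w$ is at most $4/(N-1)$.
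\end{proof}

For classes of sets we obtain a dichotomy: either no control is possible, or a fourth power is.
\begin{theorem}\label{thm:sets}
Let $\cG$ consist of the indicators of a countable class of sets.
\begin{enumerate}
\item[(a)] If its Littlestone dimension is infinite, no Bregman divergence that is bounded or has the MMD rate controls $\gamma_\cG$. This applies to the Kolmogorov distance on $\R$.
\item[(b)] If its Littlestone dimension is finite, some $1$-smooth generator satisfies $c_\cG\gamma_\cG^4/\log^2(4/\gamma_\cG)\le d_\Phi\le\gamma_\cG$, where $c_\cG>0$.
\item[(c)] For each $0<\alpha<4$ there is a class of finite Littlestone dimension for which no Bregman divergence with the MMD rate dominates a positive multiple of $\gamma_\cG^\alpha$, and no MMD controls $\gamma_\cG$ at all.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:char}; half-lines with rational endpoints have infinite Littlestone dimension. In (b), the dual class also has finite Littlestone dimension by Lemma~\ref{lem:dual}. The bound of \cite{Alon} then applies to both classes, and we use \eqref{eq:fourth}.

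For (c), fix $m\ge2$ with $4m/(m+1)>\alpha$. Let $\cX$ be the disjoint union of the spaces $\mathbb F_b^m$ over all primes $b$, and take the class of their affine hyperplanes. A learner that predicts membership in the affine hull of the positive examples makes at most $m$ mistakes. Hence the Littlestone dimension is at most $m$.

Fix $b$ and put $N=b^m$. A hyperplane $H$ has $|\Pi1_H|^2=N(b-1)/b^2\ge N/(2b)$. Let $V$ consist of the vectors $\Pi1_H/|\Pi1_H|$. The affine group is $2$-transitive, so the average of $vv^\top$ has constant diagonal and constant off-diagonal entries. It annihilates constants and has trace $1$, so it equals $\Pi/(N-1)$. Lemma~\ref{lem:lower} gives pairs with $\gamma_\cG\ge c\,b^{-(m+1)/2}$ and $d_\Phi\le b^{-2m}$. Thus $d_\Phi/\gamma_\cG^\alpha\to0$ as $b\to\infty$.

Finally, let $p$ be uniform on $H$ and $q$ uniform on $\mathbb F_b^m$. Then $\gamma_\cG(p,q)\ge1/2$ and $p-q=b\,\Pi1_H/N$. The average of $\MMD_k^2(p,q)$ over $H$ is $\frac{b-1}{N}\cdot\frac{\tr(K\Pi)}{N-1}\le\frac{b-1}{N-1}$, which tends to $0$.
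\end{proof}

\section{Applications}
\subsection{Conditional generative modelling}
The distance $W$ can itself be estimated at rate $n^{-1/2}$ \cite{Boedihardjo}, but this needs many observations from the same distribution. A score needs only one. Let $(Y_i,X_i)_{i\le n}$ be independent copies of $(Y,X)$, where $X$ has conditional law $p_Y$. Let $q^1,\dots,q^M$ be conditional generative models. For each $i$ and $j$, draw $m$ fresh samples from $q^j_{Y_i}$, with empirical measure $\hat q_i^j$. Select the index $\hat\jmath$ maximising $\sum_is_{\hat q_i^j}(X_i)$.

\begin{proposition}
If $\Phi$ is $1$-smooth and $\rho(j)=\E\,d_\Phi(p_Y,q^j_Y)$, then
\[
\E\rho(\hat\jmath)\le\min_j\rho(j)+\sqrt{8\log(2M)/n}+4/\sqrt m.
\]
\end{proposition}
\begin{proof}
Subtracting $s_{p_{Y_i}}(X_i)$ from each term does not change $\hat\jmath$. The resulting terms lie in $[-1,1]$ and are independent over $i$. By Theorem~\ref{thm:est}, their mean is within $2/\sqrt m$ of $-\rho(j)$. By Hoeffding's lemma, the expected largest deviation of the $M$ averages from their means is at most $\sqrt{2\log(2M)/n}$. Comparing $\hat\jmath$ with the best index incurs each error twice.
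\end{proof}
With the generator of Theorem~\ref{thm:W}(a), a small risk certifies a polynomially small conditional error in $W$, in every dimension. By Theorem~\ref{thm:opt}(b), no kernel score gives such a certificate.

\subsection{Universal and robust estimation}
The minimum-divergence estimator of \cite{TN} satisfies an oracle inequality with leading constant $1$ for every smooth generator. No comparison with a metric is needed.
\begin{proposition}
Let $\Phi$ be $L$-smooth. Let $\tilde p_n$ be the empirical measure of $n$ independent draws from $p_0$, after at most $\eta n$ of them have been replaced arbitrarily. If $\hat r$ is a measurable minimiser of $d_\Phi(r,\tilde p_n)$ over a model $\mathcal Q\subseteq\cP$, then
\[
\E\,d_\Phi(\hat r,p_0)\le\inf_{r\in\mathcal Q}d_\Phi(r,p_0)+4L/\sqrt n+2L\eta.
\]
\end{proposition}
\begin{proof}
Let $\hat p_n$ be the uncorrupted empirical measure. For every $r$, we have $|d_\Phi(r,\tilde p_n)-d_\Phi(r,p_0)|\le L\eta+\|s_{\hat p_n}-s_{p_0}\|_\infty$. Use this twice and apply Theorem~\ref{thm:est}.
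\end{proof}

\section{Discussion and conclusion}
\subsection{Related works}
\paragraph{Bregman divergences and scoring rules.}
The closest work is \cite{TN}, which proposes k-FBDs and their plug-in estimators, and proves the MMD sandwich for radial generators. Under regularity conditions, kernel scores are the only proper scores with a symmetric divergence \cite{WZ}. On finite outcome spaces, Bao and Takatsu \cite{BT} relate lower bounds on the divergence to moduli of convexity, and show that a quadratic bound is the best possible for a broad class of proper losses. Theorem~\ref{thm:est} combines Le Cam's two-point argument with the stability argument of \cite{BE}.

\paragraph{Integral probability metrics.}
Estimability of these metrics is governed by the ordinary fat-shattering dimension; see \cite{Aiyer}. Domingo-Enrich and Mroueh \cite{DM} separate neural discriminators exponentially from the corresponding fixed kernels. Other limits on controlling a metric by an MMD appear in \cite{VG,SS}. Our results show that, for online learnable classes, these limits can be overcome without giving up either the Bregman structure or estimability.

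\paragraph{Uniform convexity.}
The link between martingales and uniform convexity goes back to Enflo and Pisier \cite{Enflo,Pisier}. It was developed for operators in \cite{Beauzamy,Wenzel}, for convex sets by Raja and Grelier (see \cite{GrelierRaja}), and for online learning in \cite{SST}. Lemmas~\ref{lem:reg} and~\ref{lem:dual}, and the implication (i)$\Rightarrow$(iii) of Theorem~\ref{thm:char}, are versions of results from that theory. We prove them in the form needed here. Combining convexity and smoothness in one norm is also a classical subject \cite{Asplund}; see \cite{Fang} for recent work on power types. In our problem the two properties refer to inequivalent norms. Theorem~\ref{thm:sets} shows that combining them can then raise the exponent of convexity from $2$ to arbitrarily near $4$, even when each is separately available with exponent $2$.

\paragraph{Regularised divergences.}
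Infimal convolutions of divergences with integral probability metrics or their squares are studied in \cite{Birrell,KALE}. We convolve generators, which keeps the result a Bregman divergence. Our regulariser for $W$ uses Gaussian perturbation of weights, as in PAC-Bayesian margin bounds \cite{LST}, together with chaining of relative entropies \cite{AB}.

\subsection{Conclusion}
Estimable Bregman divergences control exactly the online learnable integral probability metrics. For the max-sliced Wasserstein distance, the best control compatible with the MMD rate is a fourth power, and k-FBDs attain it at each resolution. These results are statistical: we do not claim that \eqref{eq:conv} can be evaluated in polynomial time. We also leave open the exact logarithmic factors, and the best exponent under normalisations weaker than \eqref{eq:rate}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Infimal convolution}
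We state the smoothing step in a general normed space, since we use it in both $\cM$ and $\cH$.

\begin{lemma}\label{lem:smooth}
Let $E$ be a normed space. Let $\mu:\cP\to E$ and $\theta\mapsto g_\theta\in E^*$ be affine maps with bounded ranges. Let $\Psi:\cP\to[0,1]$ and $R:\Theta\to[0,1]$ be convex, and let $\lambda>0$. Suppose that
\[
\Omega(t):=\sup_{\theta,\theta'}\{\lambda t\|g_\theta-g_{\theta'}\|-2J_R(\theta,\theta')\}=o(t)\qquad(t\downarrow0).
\]
Define $\Lambda(y)=\sup_\theta\{\lambda\ip{g_\theta}y-R(\theta)\}$ and $F(u)=\inf_r\{\Psi(r)+\Lambda(u-\mu(r))\}$. Then $F$ is finite, convex and Fr\'echet differentiable on $E$. Its derivative $G_u$ lies in the norm closure of $\{\lambda g_\theta\}$, and $\|G_u-G_{u'}\|\le2\Omega(t)/t$ whenever $\|u-u'\|\le t$.
\end{lemma}
\begin{proof}
The function $F$ is finite by boundedness. It is convex as a partial infimum of a jointly convex function. Fix $u$ and $\eta>0$. Choose $r$ within $\eta$ of the infimum, put $y=u-\mu(r)$, and choose $\theta$ within $\eta$ of the supremum defining $\Lambda(y)$. For any $\theta'$, comparison with the value at $(\theta+\theta')/2$ gives
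\[
\lambda\ip{g_{\theta'}}y-R(\theta')\le\Lambda(y)+\eta-2J_R(\theta,\theta').
\]
Hence $\Lambda(y+h)\le\Lambda(y)+\eta+\lambda\ip{g_\theta}h+\Omega(\|h\|)$, and so
\begin{equation}\label{eq:upper}
F(u+h)\le F(u)+2\eta+\lambda\ip{g_\theta}h+\Omega(\|h\|)\qquad(h\in E).
\end{equation}
Let $(\eta',\theta')$ be another such choice. Add \eqref{eq:upper} for $(\theta,h)$ and for $(\theta',-h)$, and use $F(u+h)+F(u-h)\ge2F(u)$. This gives $\lambda\|g_\theta-g_{\theta'}\|\le2(\eta+\eta'+\Omega(t))/t$ for every $t>0$. Therefore $\lambda g_\theta$ converges in $E^*$ to some $G_u$ as $\eta\to0$, and
\[
0\le F(u+h)-F(u)-\ip{G_u}h\le\Omega(\|h\|).
\]
The upper bound is the limit of \eqref{eq:upper}. The lower bound follows from it by letting $t\downarrow0$ in the convexity inequality $F(u+h)-F(u)\ge[F(u)-F(u-th)]/t$.

Finally, let $\|u-u'\|\le t=\|h\|$. Bounding $F(u+h)$ from below at $u'$ and from above at $u$ gives
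\[
\ip{G_{u'}-G_u}h\le F(u)-F(u')-\ip{G_{u'}}{u-u'}+\Omega(t)\le2\Omega(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Apply Lemma~\ref{lem:smooth} with $E=\cM$ and $\mu(r)=r$. To check its hypothesis, fix $u>0$. For small $t$, pairs with $\|g_\theta-g_{\theta'}\|_\infty\ge u$ contribute negative terms to $\Omega(t)$. Thus $0\le\Omega(t)\le\lambda ut$ for small $t$, as required.

The derivatives $G_q$ lie in a separable subspace of $\cB$. Define $s_q=\Phi(q)+G_q-\ip{G_q}q$. Then $\Phi(p)=\sup_q\ip{s_q}p$, attained at $q=p$. By separability the supremum can be taken over a countable set, so $\Phi$ is measurable. The formula
\[
s_q(x)=\Phi(q)+\lim_{m\to\infty}m\big[\Phi(q+(\delta_x-q)/m)-\Phi(q)\big]
\]
then shows joint measurability. Hence $\Phi$ is a generator.

(a) We have $\ip{s_p-s_q}p\ge0\ge\ip{s_p-s_q}q$. So the norm of $s_p-s_q$ is at most its oscillation, which is at most $2\|G_p-G_q\|_\infty$. Thus $\omega(t)\le2\Omega(2t)/t\to0$. Under the quadratic hypothesis, $\Omega(t)\le a\lambda^2t^2/8$, and so $\omega(t)\le a\lambda^2t$.

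(b) Taking $r=p$ shows $\Phi(p)\le1$. If $\gamma(p,r)>\varepsilon/4$, the supremum in \eqref{eq:conv} is at least $\lambda\varepsilon/8-1=2$. Let $r$ and $r'$ be within $\eta<1$ of the infima for $p$ and for $q$. Then $\gamma(p,r)$ and $\gamma(q,r')$ are at most $\varepsilon/4$, so $\gamma(r,r')\ge\varepsilon/2$. Using $(r+r')/2$ in the infimum for $(p+q)/2$, and the convexity of $\Lambda$, gives $J_\Phi(p,q)\ge J_\Psi(r,r')-\eta$. Let $\eta\to0$ and apply \eqref{eq:jensen}.

(c) We have $d_\Phi(p,q)\le\ip{G_p-G_q}{p-q}\le2\lambda\gamma(p,q)$. Also $\Phi\ge-\lambda\varepsilon/8-1=-4$, so $\|s_q\|_\infty\le4+2\lambda\le3\lambda$.
\end{proof}

\subsection{Controllable metrics}
Write $\mathcal K=\conv(\cG\cup-\cG)$.

\begin{lemma}\label{lem:reg}
For each $T$ there are convex functions $U_T:\mathcal K\to[0,T\Rad_T]$ and $U_T^*:\cP\to[0,T\Rad_T^*]$ such that, for all integers $m\ge0$,
\[
J_{U_T}(g,g')\ge\tfrac m2\|g-g'\|_\infty-m^2\Rad_T,\qquad
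J_{U_T^*}(p,q)\ge\tfrac m2\gamma_\cG(p,q)-m^2\Rad^*_T.
\]
\end{lemma}
\begin{proof}
On $\cM$, put $V_0=\|\cdot\|_\cG$ and
\begin{equation}\label{eq:V}
V_j(y)=\sup_e\tfrac12[V_{j-1}(y+e)+V_{j-1}(y-e)],
\end{equation}
where $e$ ranges over the measures $\pm\delta_x$. These functions are convex and nondecreasing in $j$. By induction, $V_T(y)$ is the supremum of $\E\|y+\sum_{t\le T}\sigma_t\delta_{x_t}\|_\cG$ over predictable sequences. Hence $V_0\le V_j\le V_0+T\Rad_T$ for $j\le T$.

Let $V=T^{-1}\sum_{j=0}^{T-1}V_j$. Telescoping gives
\[
\tfrac12[V(y+e)+V(y-e)]-V(y)\le[V_T(y)-V_0(y)]/T\le\Rad_T.
\]
Summing second differences gives the bound $m^2\Rad_T$ when $e$ is replaced by $me$. Define
\[
U_T(g)=T\Rad_T+\sup_y\{\ip gy-V(y)\}.
\]
It is convex. It has the stated range on $\mathcal K$, since $\ip gy\le V_0(y)\le V(y)$ and $V(0)\le T\Rad_T$. Testing $g$ at $y+me$ and $g'$ at $y-me$ gives
\[
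\tfrac12[U_T(g)+U_T(g')]\ge T\Rad_T+\ip{\tfrac{g+g'}2}y-V(y)+\tfrac m2\ip{g-g'}e-m^2\Rad_T.
\]
Take suprema over $y$ and $e$. The function $U_T^*$ is built in the same way, with $y\in\cB$, $V_0=\|\cdot\|_\infty$ and $e\in\pm\cG$.
\end{proof}
The recursion \eqref{eq:V} has two further consequences. The sequences $T\Rad_T$ and $T\Rad_T^*$ are nondecreasing. Also, by convexity, neither changes when the steps $e$ range over their convex hull.

The next lemma is a form of \cite[Proposition 1]{Wenzel}, and its proof uses the same dyadic argument.
\begin{lemma}\label{lem:dual}
$\Rad_T\to0$ if and only if $\Rad_T^*\to0$.
\end{lemma}
\begin{proof}
Let $T=2^m$. Fix a predictable sequence $(x_t)$ and any selection $g^\sigma\in\pm\cG$. Put $\bar g_i=\E[g^\sigma\mid\sigma_1,\dots,\sigma_i]\in\mathcal K$ and $\beta_t=\E[\sigma_tg^\sigma(x_t)]\in[-1,1]$. Then $\E[\sigma_t\bar g_i(x_t)]$ equals $\beta_t$ if $t\le i$, and $0$ otherwise.

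Choose an independent uniform index $I\in\{1,\dots,T\}$ and locate it by bisection. At step $l$, compare $I$ with the last index $i_l$ of the left half of the current interval. Set $\zeta_l=1$ if $I\le i_l$, and $\zeta_l=-1$ otherwise. The $\zeta_l$ are independent uniform signs, and $i_l$ is a function of $\zeta_1,\dots,\zeta_{l-1}$. Conditioning on $\sigma$ gives
\[
m\Rad_m^*\ge\E\Big[\sigma_I\sum_{l=1}^m\zeta_l\,\bar g_{i_l}(x_I)\Big]=\E\big[\beta_I\,\#\{l:\zeta_l=1\}\big]\ge\frac m2\E\beta_I-\frac{\sqrt m}2.
\]
The supremum of $\E\beta_I$ over sequences and selections is $\Rad_T$. Hence $\Rad_{2^m}\le2\Rad_m^*+m^{-1/2}$. Monotonicity of $T\Rad_T$ handles the other values of $T$. The argument uses only the bounded array $(g(x))_{g,x}$, so transposing the array gives the converse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(ii)$\Rightarrow$(i). Estimable divergences are bounded, by Theorem~\ref{thm:est}.

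(i)$\Rightarrow$(iii). Let $M=\sup_p\E\,d_\Phi(\hat p_1,p)$. Fix $\varepsilon>0$, and choose $\kappa>0$ so that $d_\Phi\ge\kappa$ whenever $\gamma_\cG\ge\varepsilon$. Then $\gamma_\cG\le\varepsilon+2d_\Phi/\kappa$.

Let $S=\sum_{t\le T}\sigma_tg_t$ with $(g_t)$ predictable in $\cG$. For any selection $y^\sigma\in\cX$, consider the martingale $p_t=\E[\delta_{y^\sigma}\mid\sigma_1,\dots,\sigma_t]$. The linear terms have mean zero and $y^\sigma$ has law $p_0$, so
\[
\sum_t\E\,d_\Phi(p_t,p_{t-1})=\E\Phi(p_T)-\Phi(p_0)=\E\,d_\Phi(\delta_{y^\sigma},p_0)\le M.
\]
Therefore
\[
|\E S(y^\sigma)|=\Big|\sum_t\E\,\sigma_t\ip{g_t}{p_t-p_{t-1}}\Big|\le\sum_t\E\gamma_\cG(p_t,p_{t-1})\le T\varepsilon+2M/\kappa.
\]
Choose $y^\sigma$ and $z^\sigma$ with $S(y^\sigma)-S(z^\sigma)\ge\sup S-\inf S-1$, and fix $x_0\in\cX$. Then $\|S\|_\infty\le|S(x_0)|+1+S(y^\sigma)-S(z^\sigma)$. Taking expectations,
\[
T\Rad_T^*\le\sqrt T+1+2T\varepsilon+4M/\kappa.
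\]
Thus $\Rad_T^*\to0$, and Lemma~\ref{lem:dual} gives (iii).

(iii)$\Rightarrow$(ii). Both complexities tend to $0$, and both are at most $1$. The functions $R=\sum_T2^{-T}U_T/T$ and $\Psi=\sum_T2^{-T}U^*_T/T$ are convex with values in $[0,1]$. By Lemma~\ref{lem:reg} with $m=1$, for each $u>0$ their Jensen gaps are bounded away from $0$ on pairs at distance at least $u$, in $\|\cdot\|_\infty$ and in $\gamma_\cG$ respectively.

For $i\ge1$, let $\Phi_i$ be given by Proposition~\ref{prop:conv} with $\Theta=\mathcal K$, $g_\theta=\theta$, $\gamma=\gamma_\cG$ and $\varepsilon=2^{-i}$, so that $\lambda_i=24\cdot2^i$. Put $\Phi=\sum_i2^{-i}\Phi_i/(2\lambda_i)$. The series of scores converges uniformly in $(q,x)$, so $\Phi$ is a generator with $\omega(t)\to0$. It is estimable by Theorem~\ref{thm:est}. Parts (b) and (c) of the proposition show that it controls $\gamma_\cG$ and that $d_\Phi\le\gamma_\cG$.

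For the quantitative statement, use instead
\[
R=\limsup_{T\to\infty}\frac{U_T}{A\sqrt T},\qquad\Psi=\limsup_{T\to\infty}\frac{U_T^*}{B\sqrt T}.
\]
These are convex with values in $[0,1]$. For $u=\|g-g'\|_\infty$, take $m=\lfloor u\sqrt T/(4A)\rfloor$ in Lemma~\ref{lem:reg}. Passing to the upper limit in the resulting bound on the value at the midpoint gives $J_R(g,g')\ge u^2/(16A^2)$. In the same way, $J_\Psi\ge\gamma_\cG^2/(16B^2)$.

Now $\Phi_i$ is $L_i$-smooth with $L_i=16A^2\lambda_i^2$, and $d_{\Phi_i}\ge4^{-i}/(32B^2)$ whenever $\gamma_\cG\ge2^{-i}$. Define
\begin{equation}\label{eq:sum}
\Phi=\sum_{i\ge1}\frac{\Phi_i}{2i^2L_i}.
\end{equation}
The scores again converge uniformly. Since $\sum_i1/(2i^2)<1$, the generator $\Phi$ is $1$-smooth and $d_\Phi\le\gamma_\cG$. For a pair with $0<\gamma_\cG\le2$, choose $i\ge1$ with $\gamma_\cG/4\le2^{-i}\le\gamma_\cG$. Then $i\le\log_2(4/\gamma_\cG)$, and the $i$th term alone gives the lower bound in \eqref{eq:fourth}.
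\end{proof}

\subsection{The max-sliced Wasserstein distance}
\begin{proof}[Proof of Theorem~\ref{thm:W}]
In the definition of $W$ we may take $|w|=1$. We may also take $f$ in the class $\mathcal L$ of $1$-Lipschitz functions that vanish at $0$ and are constant on $(-\infty,-1]$ and on $[1,\infty)$. Fix $0<\varepsilon\le1$ and put $\tau_j=2^{-j}$. Let $\ell$ be the least integer with $4\tau_\ell\le\varepsilon/8$, so $\ell\le C\log(4/\varepsilon)$.

\emph{Step 1: decomposition of a neuron.}
In the supremum norm, $\mathcal L$ contains a $\tau_j$-net of size at most $e^{C/\tau_j}$. For $j=0$ take the net $\{0\}$. For each $f\in\mathcal L$, choose $f_j$ in the $j$th net with $\|f-f_j\|_\infty\le\tau_j$. Let $P_\tau$ denote convolution with $N(0,\tau^2)$ on $\R$, and put
\[
\varphi_j=f_j-P_{\sqrt3\tau_j}f_{j-1}\qquad(1\le j\le\ell).
\]
Then $\|\varphi_j\|_\infty\le(1+2+\sqrt3)\tau_j\le5\tau_j$. As $f$ varies, $\varphi_j$ ranges over a set $\cN_j$ with $\log|\cN_j|\le C/\tau_j$. Since $\tau_{j-1}^2=\tau_j^2+3\tau_j^2$, the following sum telescopes:
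\[
\tilde f:=\sum_{j=1}^\ell P_{\tau_j}\varphi_j=P_{\tau_\ell}f_\ell.
\]
The function $\tilde f$ is $1$-Lipschitz, is bounded by $1$, and satisfies $\|\tilde f-f\|_\infty\le2\tau_\ell$.

We also use a consequence of Pinsker's inequality. For any reference probability measure $\nu$, the Jensen gap of $\KL(\cdot\|\nu)$ at two points $\rho,\rho'$ where it is finite is at least $\|\rho-\rho'\|_1^2/8$.

\emph{Step 2: the function $\Psi$.}
Define $\Psi$ by \eqref{eq:Psi}. By convexity, the $j$th relative entropy is at most $1/(2\tau_j^2)$, so $0\le\Psi\le1$. Put $\Delta_j=\|(r-r')*N(0,\tau_j^2I)\|_1$. Then $J_\Psi(r,r')\ge\sum_j\tau_j^2\Delta_j^2/(4\ell)$.

For $|w|=1$, the integral of $(P_{\tau_j}\varphi_j)(w\cdot x)$ against $r-r'$ equals the integral of $\varphi_j(w\cdot x)$ against $(r-r')*N(0,\tau_j^2I)$. By Step 1 and the Cauchy--Schwarz inequality,
\[
W(r,r')\le4\tau_\ell+5\sum_j\tau_j\Delta_j\le\varepsilon/8+10\ell\sqrt{J_\Psi(r,r')}.
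\]
Hence $J_\Psi(r,r')\ge c\,\varepsilon^2/\ell^2$ whenever $W(r,r')\ge\varepsilon/2$.

\emph{Step 3: the regulariser $R$.}
Lift $x$ to the unit vector $\tilde x=(x,\sqrt{1-|x|^2})\in\R^{D+1}$. On $\cN_j\times\R^{D+1}$, define the probability measures
\[
\nu_j=\mathrm{Unif}(\cN_j)\otimes N(0,\tau_j^2I),\qquad
\theta_j^{f,w}=\delta_{\varphi_j}\otimes N((w,0),\tau_j^2I).
\]
Let $\Theta$ be the convex hull of the tuples $(\theta_j^{f,w})_{j\le\ell}$, over $f\in\mathcal L$ and $|w|=1$. Put
\[
g_\theta(x)=\sum_{j=1}^\ell\int\varphi(v\cdot\tilde x)\,\theta_j(d\varphi,dv).
\]
Under $\theta_j^{f,w}$, the variable $v\cdot\tilde x$ has law $N(w\cdot x,\tau_j^2)$. So $g_\theta(x)=\tilde f(w\cdot x)$ for $\theta=\theta^{f,w}$. The functions $g_\theta$ are continuous on a compact ball, so they form a separable set. By Step 1, they satisfy the hypotheses of Proposition~\ref{prop:conv} with $\gamma=W$.

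On $\Theta$, convexity gives $\KL(\theta_j\|\nu_j)\le\log|\cN_j|+1/(2\tau_j^2)\le C_0/\tau_j^2$ for an absolute constant $C_0\ge1$. Define
\[
R(\theta)=\frac1{C_0\ell}\sum_{j=1}^\ell\tau_j^2\,\KL(\theta_j\|\nu_j)\in[0,1].
\]
Then
\[
\|g_\theta-g_{\theta'}\|_\infty^2\le25\ell\sum_j\tau_j^2\|\theta_j-\theta_j'\|_1^2\le a\,J_R(\theta,\theta'),\qquad a=200C_0\ell^2.
\]

\emph{Step 4: proof of (a).}
Proposition~\ref{prop:conv} gives a generator that is $L$-smooth with $L=a\lambda^2\le C\ell^2/\varepsilon^2$. Its divergence is at most $2\lambda W$, and is at least $c\,\varepsilon^2/\ell^2$ when $W\ge\varepsilon$. After division by $L$, this lower bound is $c\,\varepsilon^4/\ell^4$. Take $\varepsilon=2^{-i}$ for $i\ge1$ and sum as in \eqref{eq:sum}. The weights $1/(2i^2)$ cost two more logarithms, which proves (a).

\emph{Step 5: proof of (b).}
Consider the auxiliary kernel
\[
k_0(x,y)=\sum_j\int\varphi(v\cdot\tilde x)\,\varphi(v\cdot\tilde y)\,\nu_j(d\varphi,dv).
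\]
It is continuous, and $k_0(x,x)\le25\sum_j\tau_j^2<9$. Its feature map takes values in $\bigoplus_jL^2(\nu_j)$, and $g_\theta(x)$ is the inner product of the feature of $x$ with $(d\theta_j/d\nu_j)_j$. The squared norm of this vector is at most $Q=\sum_j|\cN_j|e^{1/\tau_j^2}$.

Let $k(x,y)=k_0(x,y)/18+e^{-|x-y|^2}/2$, with RKHS $\cH$. Then $k(x,x)\le1$ and $\|g_\theta\|_\cH^2\le18Q$. The Gaussian term makes $\mu$ injective. Replace $R$ by
\[
R'(\theta)=\tfrac12R(\theta)+\|g_\theta\|_\cH^2/(36Q)\in[0,1].
\]
Its Jensen gap is at least $\|g_\theta-g_{\theta'}\|_\infty^2/(2a)$, and also at least $\|g_\theta-g_{\theta'}\|_\cH^2/(144Q)$. By the second bound and Lemma~\ref{lem:smooth} with $E=\cH$, the function
\[
F_0(u)=\inf_r\sup_\theta\{\Psi(r)+\lambda\ip{g_\theta}{u-\mu(r)}_\cH-R'(\theta)\}
\]
is convex and Fr\'echet differentiable on $\cH$. By the reproducing property, $F_0\circ\mu$ is the generator \eqref{eq:conv} with $R'$ in place of $R$. By the first bound and Proposition~\ref{prop:conv}, it is $2a\lambda^2$-smooth, and its divergence is at least $c\,\varepsilon^2/\ell^2$ when $W\ge\varepsilon$.

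Finally, put $F=F_0/(4a\lambda^2)+\|\cdot\|_\cH^2/16$. This function is strictly convex and Fr\'echet differentiable. Each of its two terms gives a $\frac12$-smooth generator, so $F\circ\mu$ proves (b).
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Work in the simplex of distributions on the $N$ points. Let $u$ be the uniform distribution, and let $\mathcal U$ be the set of distributions with all entries at least $3/(4N)$.

\emph{Step 1: sampling noise that does not depend on the distribution.}
Suppose that $p=(u+p')/2$ for some distribution $p'$. Sample from $p$ by tossing $n$ fair coins. For each tail, draw from $p'$. For the $j$th head, use the $j$th term of an independent sequence $X_1,\dots,X_n$ of uniform draws. Put $a_j=\mathbb P(\mathrm{Bin}(n,1/2)\ge j)$, so that $\sum_ja_j=n/2$. Then
\[
\E[\hat p_n\mid X_1,\dots,X_n]=p+\xi_n,\qquad\xi_n=\frac1n\sum_{j=1}^na_j(\delta_{X_j}-u).
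\]
The law of $\xi_n$ does not depend on $p$. By Jensen's inequality and \eqref{eq:rate},
\begin{equation}\label{eq:noise}
\E\Phi(p+\xi_n)-\Phi(p)\le\E\Phi(\hat p_n)-\Phi(p)\le1/n.
\end{equation}
The law of large numbers gives $n^{-1}\sum_ja_j^2\to1/2$. Since $\delta_{X_j}$ has covariance $\Pi/N$, the central limit theorem shows that $\sqrt n\,\xi_n$ converges in law to $N(0,\Pi/(2N))$.

\emph{Step 2: a trace bound.}
Let $\Phi_\eta$ be the convolution of $\Phi$ with a smooth probability density supported on the ball of radius $\eta<1/(4N)$ in $Z$. It is convex on the convex set where it is defined, and smooth near $\mathcal U$. Averaging \eqref{eq:noise} over translates shows that $\Phi_\eta(p+\xi_n)$ is defined for $p\in\mathcal U$, and that $\E\Phi_\eta(p+\xi_n)-\Phi_\eta(p)\le1/n$. The variables
\[
n\big[\Phi_\eta(p+\xi_n)-\Phi_\eta(p)-\nabla\Phi_\eta(p)\cdot\xi_n\big]
\]
are therefore nonnegative with mean at most $1$. By Taylor's theorem they converge in law to a variable with mean $\tr\nabla^2\Phi_\eta(p)/(4N)$, where the Hessian is taken in $Z$. Fatou's lemma gives
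\[
\tr\nabla^2\Phi_\eta(p)\le4N\qquad(p\in\mathcal U).
\]

\emph{Step 3: from the trace to a finite displacement.}
For $y\in[-1,1]^N$, put $P(y)=u+\Pi y/(8N)\in\mathcal U$, and let $f=\Phi_\eta\circ P$. Then $f$ is convex and $\tr\nabla^2f\le1/(16N)$. Let $\rho(y)=\prod_i\cos^2(\pi y_i/2)$ on the cube, and $\rho=0$ outside it. This is a log-concave probability density. The matrix $H=\int\nabla^2f(y)\rho(y)\,dy$ is positive semidefinite with trace at most $1/(16N)$. Averaging over $V$ gives some $v\in V$ with
\[
v^\top Hv\le\frac1{16N(N-1)}\le\frac1{8N^2}.
\]
Put $h=v/4$ and $\bar\rho(y)=\min\{\rho(y),\rho(y+h)\}$. The function $\sqrt\rho$ is Lipschitz on $\R^N$. Its partial derivatives are orthogonal in $L^2$, each with norm $\pi/2$. Therefore
\[
1-\int\bar\rho\ \le\ \big\|\sqrt\rho-\sqrt\rho(\cdot+h)\big\|_2\ \le\ \big\|h\cdot\nabla\sqrt\rho\big\|_2=\frac\pi8<\frac12.
\]
By log-concavity, $\bar\rho(y)\le\rho(y+th)$ for $0\le t\le1$. For $y$ and $y+h$ in the cube,
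\[
J_f(y,y+h)=\int_0^1\tfrac12\min(t,1-t)\,h^\top\nabla^2f(y+th)\,h\,dt.
\]
Integrating against $\bar\rho$ gives
\[
\int J_f(y,y+h)\,\bar\rho(y)\,dy\le\tfrac14h^\top Hh\le\frac1{512N^2}.
\]
So some $y$ with $\bar\rho(y)>0$ has $J_f(y,y+h)\le1/(256N^2)$. The distributions $r=P(y)$ and $r'=r+v/(32N)$ both lie in $\mathcal U$, and $J_{\Phi_\eta}(r,r')\le1/(256N^2)$.

\emph{Step 4: removing the smoothing.}
The convex function $\Phi$ is continuous on the relative interior of the simplex, so $\Phi_\eta\to\Phi$ uniformly on $\mathcal U$. Pass to a sequence $\eta\to0$ along which $v$ is constant and $r$ converges. The limiting pair satisfies $J_\Phi(r,r')\le1/(256N^2)$. Take $p=r'$ and $q=(r+r')/2$. Then $p-q=v/(64N)$, and \eqref{eq:jensen} gives $d_\Phi(p,q)\le2J_\Phi(r,r')\le1/N^2$.
\end{proof}

\end{document}
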